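# THE FIELDS OF SOLVABILITY OF CONVEX QUADRATIC INEQUALITIES

Claude

*Autonomous unpublished manuscript*

EVERY CONSISTENT finite system of convex polynomial inequalities with integer coefficients is shown to have a least real field of solvability, and the fields that occur are exactly the number fields with one real embedding. A consistent system of linear inequalities and two convex quadratic ones has a rational solution, which can be found in polynomial time. Three ellipsoids in dimension O(√d) already produce any of these fields of degree d, and for three convex quadratic inequalities this order of dimension is the least possible.

Take a system of inequalities with integer coefficients

$$(A_i,x)\leqslant b_i,\quad i=1,\ldots,m,\qquad f_j(x)=(C_jx,x)+(l_j,x)+c_j\leqslant 0,\quad j=1,\ldots,k, \tag{1}$$

where $x\in\mathbb R^n$ and the matrices $C_j$ are symmetric and positive semidefinite. Let $L$ be its length in binary notation.

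For $k=1$ these are the systems through which Kozlov, Tarasov and Khachiyan [1] solve convex quadratic programming. Their method gives exact answers because a consistent system of this kind has a rational solution. For $k=3$ that property fails. Let $r=\sqrt[3]2$ and add the inequalities

$$\begin{aligned}x^2-xy+y^2-2x-y+2&\leqslant0,\\ 2x^2-xy+y^2-2x-2y+2&\leqslant0,\\ 2x^2-2xy+y^2-2x-2y+4&\leqslant0\end{aligned}$$

with the positive weights $2-r^2$, $r^2-r$, $r-1$. The result is $r^2u^2-ruv+v^2\leqslant0$, where $u=x-r$, $v=y-r^2$. All three ellipses pass through $(\sqrt[3]2,\sqrt[3]4)$, which is therefore the only solution.

Which irrational numbers can convex inequalities force, and how many inequalities and variables does this take? Call a finite system of inequalities $f_j\leqslant0$ *convex* if each $f_j$ is a polynomial that is convex on the whole space. We prove the following.

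a) Each consistent convex system $S$ with rational coefficients determines a number field $K(S)\subset\mathbb R$, its *field of solvability*: the system has a solution with coordinates in a given subfield of $\mathbb R$ if and only if that subfield contains $K(S)$. The field $K(S)$ has exactly one embedding in $\mathbb R$.

b) For a consistent system (1), $K(S)=\mathbb Q$ if $k\leqslant2$, and $[K(S):\mathbb Q]\leqslant(2n)^{k-1}$ for every $k\geqslant1$.

c) Every number field $K\subset\mathbb R$ of degree $d$ with exactly one real embedding is the field of solvability of three strictly convex quadratic inequalities in at most $23\sqrt d+72$ variables. By b), at least $\sqrt d/2$ variables are necessary, even if linear inequalities are added. Each such $K$ is also the field of solvability of one convex inequality of degree four, in at most $d$ variables.

d) For fixed $k$, in time polynomial in $L$, one can decide whether (1) is consistent, decide whether it has a rational solution, and find one if it has.

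Thus a convex system can force $\sqrt[3]2$, but never $\sqrt2$. If it has a solution in a totally real field, or one constructible by ruler and compass, then it has a rational solution. Convexity of the solution set alone would not be enough, as $x^2=2$, $x\geqslant0$ shows. We also find that for fixed odd $k$ the exponent $k-1$ in b) is exact. For even $k\geqslant4$ we only place the exponent between $k-2$ and $k-1$.

Rational solvability of general polynomial inequalities is studied in [2]. The closest result for convex polynomials is in [3, Appendix C]: a convex polynomial in one variable can attain the minimum 0 only at an irrational point, but a convex quartic in one variable cannot. Galois conjugation was applied to rational sums of squares in [4, 5]. The polynomial algorithm of [6] needs the total number of inequalities, including the linear ones, to be fixed, and returns algebraic points. The algorithm of [7] finds rational points of convex semialgebraic sets, with a time bound exponential in the dimension. Our degree count is of the kind made in [8]. Lemma 2 adapts to the rational field Hanselka's proof [9] of the Helton–Vinnikov theorem on determinantal representations. The use of a gap, bisection and continued fractions in section 7 comes from [1].

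**1.** For the sake of a later induction, we allow the coefficients of the consistent convex system $S$ to lie in any subfield $E\subset\mathbb R$. Call an inequality *tight* if it holds with equality at every solution. Averaging solutions gives a solution $\bar x$ at which all the other inequalities are strict.

Let $W$ be the solution set of the tight inequalities. Near $\bar x$ it coincides with the solution set of $S$. If $x\in W$, an initial part of the segment from $\bar x$ to $x$ consists of solutions of $S$. The tight polynomials vanish on that part, and hence on the whole line. So the convex set $W$ is an affine subspace, on which all the tight polynomials vanish.

A finite convex function that is constant on a line is constant on every parallel line. The direction space of $W$ is therefore

$$V=\{v\mid (\nabla f_j(x),v)\equiv0\ \text{ for all tight } f_j\}, \tag{2}$$

and is defined by linear equations over $E$. Let $x^*$ be the unique point of $W\cap V^\perp$. It is the only solution of a semialgebraic system over $E$, so by Tarski's theorem it is algebraic over $E$. Put $K=E(x^*)$.

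Orthogonal projection on $V^\perp$ is defined over $E$ and sends every solution of $S$ to $x^*$. Conversely, the points of $x^*+(V\cap E^n)$ are dense in $W$, and those near $\bar x$ solve $S$. This gives the first of the two statements below.

For the second, let $\sigma:K\to\mathbb R$ be an embedding that fixes $E$. Then $\sigma x^*$ is a real common zero of the tight polynomials lying in $V^\perp$, so $\sigma x^*=x^*$. The non-real embeddings come in pairs, so $[K:E]$ is odd. A real embedding of an intermediate field extends to a real embedding of $K$, because a real polynomial of odd degree has a real root.

*Assertion 1*

A field $E'$ with $E\subset E'\subset\mathbb R$ contains the coordinates of some solution of $S$ if and only if it contains $K$.

*Assertion 2*

The degree $[K:E]$ is odd. Every field between $E$ and $K$, including $K$, has exactly one real embedding that fixes $E$.

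With $E=\mathbb Q$ this proves a). In general we call $K$ the field of solvability over $E$. By Assertion 1 it is unchanged by affine changes of coordinates over $E$.

**2.** Now let $S$ be a consistent system (1) with coefficients in $E$. Discard the inequalities that are not tight, and restrict to the affine subspace on which the tight linear inequalities are equations. Neither step changes $K$. If no inequalities or no variables remain, then $K=E$. Otherwise we have at most $k$ convex quadratic inequalities, all tight, and a solution $x^*$ with coordinates in $K$.

No direction at $x^*$ decreases all the $f_j$. By Gordan's theorem their gradients satisfy a non-trivial relation with non-negative coefficients. Choose one with minimal support, and renumber it as

$$\sum_{j=1}^r\lambda_j\nabla f_j(x^*)=0,\qquad \lambda_j>0,\quad\lambda_r=1. \tag{3}$$

By minimality, every linear relation among these $r$ gradients is proportional to (3). In particular $\lambda_j\in K$. With $C=\sum\lambda_jC_j$ we have

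$$\sum_{j=1}^r\lambda_jf_j(x)=(C(x-x^*),\,x-x^*)\geqslant0. \tag{4}$$

Let $S'$ consist of the first $r$ inequalities, and let $K'\subset K$ be its field of solvability over $E$. Since $\ker C=\bigcap_{j\leqslant r}\ker C_j$, formula (4) shows that the solution set of $S'$ is $x^*+V'$, where

$$V'=\{v\mid C_jv=0,\ (l_j,v)=0,\ j=1,\ldots,r\}.$$

Restrict $S'$ to the orthogonal complement of $V'$, of dimension $n'\leqslant n$. There it has a unique solution $x'$, which generates $K'$. The pair $(x',\lambda)$ satisfies $n'+r-1$ equations in as many unknowns:

$$\sum_{j=1}^r\lambda_j\nabla f_j(x)=0,\qquad f_1(x)=\ldots=f_{r-1}(x)=0\qquad(\lambda_r=1). \tag{5}$$

This solution is non-singular. Indeed, let $(v,\kappa)$ satisfy the linearized equations

$$2Cv+\sum_{j<r}\kappa_j\nabla f_j(x')=0,\qquad(\nabla f_j(x'),v)=0,\quad j<r.$$

By (3) the last equality holds for $j=r$ too. The scalar product of the first equation with $v$ gives $(Cv,v)=0$. Hence $v\in V'$, and so $v=0$. Then $\kappa=0$ by the uniqueness of (3).

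All the conjugates of $(x',\lambda)$ over $E$ are thus isolated complex solutions of (5). The equations have bidegrees $(1,1)$ and $(2,0)$ in $(x,\lambda)$. By the bihomogeneous Bézout theorem [10], the number of isolated solutions is at most the coefficient of $a^{n'}b^{r-1}$ in $(a+b)^{n'}(2a)^{r-1}$. Consequently

$$[K':E]\leqslant2^{r-1}\binom{n'}{r-1}\leqslant(2n)^{r-1}.$$

Replace $S'$ by the linear equations of $x'+V'$, which have coefficients in $K'$. The new system has at most $k-r$ quadratic inequalities, and its field of solvability over $K'$ is $K$. A consistent linear system is solvable over its field of coefficients, so induction on $k$ yields the following bound.

*Assertion 3*

For $k\geqslant1$ we have $[K:E]\leqslant(2n)^{k-1}$.

**3.** We next show that a step with $r\leqslant2$ does not enlarge the field. It is enough to prove that $\lambda\in E^r$. For then the minimizers of (4) form an affine subspace over $E$, on which $f_1,\ldots,f_r$ are affine, and $S'$ is equivalent to a linear system over $E$.

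For $r=1$ there is nothing to prove. Let $r=2$ and $\lambda=(\mu,1)$, and suppose $\mu\notin E$. By Assertion 2 applied to $E(\mu)$, there is an embedding $\sigma:K\to\mathbb C$, fixing $E$, for which $\mu'=\sigma\mu$ is not real.

Let $Q_1,Q_2$ be the symmetric matrices of the homogenizations of $f_1,f_2$, and put $\xi=(x^*,1)$, $\eta=\sigma\xi$. By (4), the matrix $M=\mu Q_1+Q_2$ is positive semidefinite and $M\xi=0$. Applying $\sigma$ gives

$$(\mu'Q_1+Q_2)\eta=0. \tag{6}$$

Multiply on the left by $\bar\eta^{\,T}$. The numbers $\bar\eta^{\,T}Q_1\eta$ and $\bar\eta^{\,T}Q_2\eta$ are real and $\mu'$ is not, so both vanish. Then $\bar\eta^{\,T}M\eta=0$, and semidefiniteness gives $M\eta=0$. Subtracting (6), we get $Q_1\eta=0$, and hence $Q_1\xi=0$. Thus $\nabla f_1(x^*)=0$, contrary to the minimality of (3).

*Assertion 4*

A consistent system (1) with $k\leqslant2$ and coefficients in a field $E\subset\mathbb R$ has a solution in $E^n$.

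This completes b). Here is a consequence for optimization with rational data. Suppose a convex quadratic function attains its minimum $f^0$ subject to linear constraints and one convex quadratic constraint. Then it attains it at a point with coordinates in $\mathbb Q(f^0)$.

Assertion 4 has a classical relative, which we have not used: two quadratic forms with a common non-trivial zero in an extension of odd degree have one in the ground field [11].

**4.** We turn to c). The case $d=1$ is trivial, so let $K$ have degree $d\geqslant3$ and exactly one real embedding.

We shall construct the dual function $\min_x\sum\lambda_jf_j(x)$ before the inequalities themselves. It will be a quotient $F/H$ of forms in $\lambda=(s,t,z)$, with a local maximum equal to zero at a point that generates $K$. A form of degree $N$ has about $N^2/2$ coefficients, which is why $N=O(\sqrt d)$ suffices.

Call a pair of real forms $H,F$ in $s,t,z$, of degrees $N$ and $N+1$, *admissible* if $H$ is monic in $z$ and, for each real $(s,t)\ne0$, the polynomial $H(s,t,\cdot)$ has $N$ distinct real roots, at each of which $F/H_z<0$. Here $H_z=\partial H/\partial z$.

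*Lemma 1*

Let $\nu=\lceil\sqrt{d/2}\,\rceil+1$ and $N=4\nu+1$. There are an admissible pair $H,F$ with rational coefficients and numbers $\alpha,\beta$ with $\mathbb Q(\alpha,\beta)=K$ such that:

- the polynomial $F(s,t,1)$ and its gradient vanish at $(\alpha,\beta)$, and its Hessian there is negative definite;
- all the roots of $H(\alpha,\beta,\cdot)$ are less than 1.

*Proof.* We first build a real model. Put

$$\varphi_j=z^2-js^2-j^2t^2,\qquad\Pi=\prod_{j=1}^{2\nu}\varphi_j,\qquad H=z\Pi-(s^2+t^2)\Pi_z,\qquad F_0=-(s^2+t^2)\Pi.$$

For real $(s,t)\ne0$ the polynomial $\Pi$ has $4\nu$ distinct real roots $\zeta_i$, and

$$H/\Pi=z-(s^2+t^2)\sum_i\frac1{z-\zeta_i}.$$

On each of the $N$ intervals into which the $\zeta_i$ divide the line, this function has positive derivative and runs from $-\infty$ to $+\infty$. So $H$ has $N$ simple real roots, and $H_z/\Pi>0$ at each of them. The pair $H,F_0$ is therefore admissible.

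Work in the plane $z=1$. At the origin $F_0$ has value zero, gradient zero and a negative definite Hessian. For $1\leqslant i<j\leqslant\nu$ the conics $\varphi_i=0$ and $\varphi_j=0$ meet at the four non-real points

$$s^2=\frac{i+j}{ij},\qquad t^2=-\frac1{ij}.$$

No third conic passes through such a point, because $\varphi_j$ is quadratic in $j$. We obtain $2\nu(\nu-1)\geqslant d$ non-real points at which $F_0$ and its gradient vanish. Let $Z$ consist of the origin and $(d-1)/2$ complex conjugate pairs of these points.

For each $P\in Z$ there is a complex polynomial $h_P$ of degree at most $2\nu$ that vanishes on $Z\setminus\{P\}$ but not at $P$. For the origin take $\varphi_1\cdots\varphi_\nu$. For a point $P=(s_P,t_P)$ on the conics numbered $i$ and $j$, take $s(s+s_P)(t+t_P)$ times the other $\nu-2$ factors of that product. Multiplying $h_P^2$ by an affine function, we can prescribe the value and gradient at $P$ while keeping them zero on the rest of $Z$. Hence the $3d$ values and partial derivatives on $Z$ are independent linear functionals on the polynomials of degree at most $N+1$.

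By the hypothesis on $K$,

$$K\otimes\mathbb R\cong\mathbb R\times\mathbb C^{(d-1)/2},$$

and $K$ is dense in this algebra. We may regard $Z$ as one point of $(K\otimes\mathbb R)^2$. For any point $(\alpha,\beta)$ of that space consider the linear map

$$F\longmapsto(F,F_s,F_t)(\alpha,\beta)\in(K\otimes\mathbb R)^3$$

on real polynomials of degree at most $N+1$. We have shown that it is surjective at $Z$, where its kernel contains $F_0$. Its kernel therefore varies continuously near $Z$. For $(\alpha,\beta)\in K^2$ the map is defined over $\mathbb Q$, so rational polynomials are dense in its kernel.

We can thus choose $(\alpha,\beta)\in K^2$ as near $Z$ as we wish, together with a rational $F$ in the kernel as near $F_0$ as we wish. Homogenize $F$ to degree $N+1$. The $d$ conjugates of $(\alpha,\beta)$ are near the $d$ distinct points of $Z$, so $\alpha,\beta$ generate $K$.

Admissibility persists, since it is a strict inequality on the compact set $H=0$, $s^2+t^2=1$. The Hessian remains negative definite. Finally, the real point $(\alpha,\beta)$ is near the origin and $H(0,0,z)=z^N$, so the roots of $H(\alpha,\beta,\cdot)$ are near zero. ∎

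The next proof uses two classical facts (see [12]):

- In a number field without real embeddings, $-1$ is a sum of four squares. This is a case of the Hasse–Minkowski theorem.
- A symmetric matrix over $\mathbb Q[s]$ with non-zero constant determinant is congruent over $\mathbb Q[s]$ to a constant matrix. This is Harder's theorem.

*Lemma 2*

Let $H,F$ be an admissible pair with rational coefficients, and let $n=8N$. There exist, with rational coefficients, a positive definite $n\times n$ matrix $G$, a matrix $T=sT_1+tT_2$ with $GT$ symmetric, a vector $w=sw_1+tw_2$, and a linear form $\gamma(s,t,z)$, such that $H(s,t,T)=0$ and

$$F/H=\gamma-(Gw,(zI-T)^{-1}w). \tag{7}$$

*Proof.* Set $t=1$, $\Phi=-F$ and $B=\mathbb Q[s,z]/(H)$. The ring $B$ is free over $\mathbb Q[s]$ with basis $1,z,\ldots,z^{N-1}$. Let $\rho(u)$ be the coefficient of $z^{N-1}$ in $u\in B$. The matrix $(\rho(z^{i+j}))_{0\leqslant i,j<N}$ has ones on the antidiagonal and zeros above it, so the pairing $\rho(uv)$ is unimodular. For real $s$, Lagrange interpolation at the roots $z_1,\ldots,z_N$ of $H$ gives

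$$\rho(u)=\sum_{j=1}^N\frac{u(z_j)}{H_z(z_j)}. \tag{8}$$

The resultant of $H$ and $\Phi$ with respect to $z$ vanishes at no real $s$. Hence $B/(\Phi)$ is a finite-dimensional $\mathbb Q$-algebra whose residue fields have no real embeddings. So $-1$ is a sum of four squares modulo the nilpotent elements. The same then holds in the algebra itself, since 1 plus a nilpotent element is the square of a unit. We obtain $a_1,\ldots,a_4,\psi\in B$ with

$$\Phi\psi=1+a_1^2+a_2^2+a_3^2+a_4^2.$$

Let $\Omega$ be the $4\times4$ matrix of multiplication by the quaternion with components $a_i$, so that $\Omega^T\Omega=\Omega\Omega^T=(\sum a_i^2)I$. Put

$$\Gamma=\begin{pmatrix}\Phi I&\Omega\\ \Omega^T&\psi I\end{pmatrix},\qquad\text{so that}\qquad\Gamma^{-1}=\begin{pmatrix}\psi I&-\Omega\\ -\Omega^T&\Phi I\end{pmatrix}.$$

Then $\langle u,v\rangle=\rho(u^T\Gamma v)$ is a unimodular symmetric form on the $\mathbb Q[s]$-module $B^8$, of rank $n$.

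At a real point of the curve $H=0$, the Schur complement of the block $\Phi I$ in $\Gamma$ is $\Phi^{-1}I$. Since $\Phi/H_z>0$ there, the matrix $\Gamma/H_z$ is positive definite. By (8), the form $\langle\ ,\ \rangle$ is positive definite for every real $s$. Harder's theorem provides a basis of $B^8$ in which its matrix $G$ is constant.

In this basis let $T(s)$ be the matrix of multiplication by $z$, and let $w(s)$ be the coordinate vector of $(1,0,\ldots,0)\in B^8$. Both have polynomial entries, $GT$ is symmetric, and $H(s,1,T)=0$. By (8),

$$(Gw,T^iw)=\sum_{j=1}^N\frac{\Phi(z_j)}{H_z(z_j)}z_j^i,\qquad i=0,1,\ldots \tag{9}$$

By homogeneity, $z_j=O(|s|)$ and $\Phi(z_j)/H_z(z_j)=O(s^2)$ as $|s|\to\infty$. The operator $T(s)$ is self-adjoint for the fixed scalar product $G$, and its eigenvalues are among the $z_j$. So its norm is $O(|s|)$. By (9) with $i=0$, the same bound holds for $w(s)$. The entries of $T$ and $w$ therefore have degree at most one.

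Let $\gamma$ be the quotient on division of $F$ by $H$ with respect to $z$. Summing (9) with weights $z^{-i-1}$ for large $z$, and using partial fractions, we get

$$(Gw,(zI-T)^{-1}w)=\sum_{j=1}^N\frac{\Phi(z_j)}{H_z(z_j)(z-z_j)}=\gamma-\frac FH.$$

Restoring $t$ by homogeneity gives (7). ∎

**5.** Apply Lemma 2 to the pair from Lemma 1. For $\lambda=(s,t,z)$ and $x\in\mathbb R^n$ define

$$f_\lambda(x)=(G(zI-T)x,x)+2(Gw,x)+\gamma. \tag{10}$$

This expression is linear in $\lambda$ and has rational coefficients. Put $\lambda^*=(\alpha,\beta,1)$. The eigenvalues of $T(\alpha,\beta)$ are less than 1, so $f_\lambda$ is strictly convex for $\lambda$ near $\lambda^*$. For these $\lambda$, formula (7) gives

$$\min_xf_\lambda(x)=F(\lambda)/H(\lambda). \tag{11}$$

The minimizer $x^*$ of $f_{\lambda^*}$ lies in $K^n$. By Lemma 1 and Euler's identity, $F/H$ and its full gradient vanish at $\lambda^*$. The linear function $\lambda\mapsto f_\lambda(x^*)$ majorizes $F/H$ near $\lambda^*$ and equals it at $\lambda^*$. The two have the same gradient there, so

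$$f_\lambda(x^*)=0\quad\text{for all }\lambda. \tag{12}$$

Choose three rational vectors $\lambda^1,\lambda^2,\lambda^3$ near $\lambda^*$ of which $\lambda^*$ is a positive combination. The inequalities $f_{\lambda^j}\leqslant0$ are strictly convex, and $x^*$ satisfies them by (12). Together they imply $f_{\lambda^*}\leqslant0$, so $x^*$ is their only solution. Their coefficients can be made integers by scaling.

It remains to check that $x^*$ generates all of $K$. The space $\Lambda=\{\lambda\mid\nabla f_\lambda(x^*)=0\}$ is defined over $\mathbb Q(x^*)$ and contains $\lambda^*$. By (11) and (12), $F$ vanishes on $\Lambda$ near $\lambda^*$. But $(\alpha,\beta)$ is an isolated real zero of $F(s,t,1)$, since the Hessian there is definite. Hence $\Lambda=\mathbb R\lambda^*$, and $\alpha,\beta\in\mathbb Q(x^*)$. The number of variables is $n=32\nu+8\leqslant23\sqrt d+72$.

*Assertion 5*

Let $K\subset\mathbb R$ be a number field of degree $d\geqslant3$ with exactly one real embedding. In some dimension $n\leqslant23\sqrt d+72$ there are three solid ellipsoids with integer coefficients that have exactly one common point, and the coordinates of that point generate $K$.

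The construction extends to $k=2r+1$ inequalities. Take an odd $d\geqslant3$ and distinct primes $p_1,\ldots,p_r$ that do not divide $d$. Each field $K_i=\mathbb Q(p_i^{1/d})$ has one real embedding. Their compositum has degree $d^r$: the prime $p_i$ is unramified in the compositum of the other fields, over which $X^d-p_i$ is therefore an Eisenstein polynomial.

For each $K_i$ form the function (10), in its own group of variables and with parameters $(s_i,t_i,z)$, where $z$ is common to all $i$. The sum of these functions depends linearly on $k$ parameters and always vanishes at $(x_1^*,\ldots,x_r^*)$. At the parameter value $(\alpha_1,\beta_1,\ldots,\alpha_r,\beta_r,1)$ it is strictly convex with minimum zero. As before, $k$ nearby rational parameter vectors give a system with this point as its only solution. It has at most $r(23\sqrt d+72)$ variables, and its field has degree $d^r$. We combine this with Assertion 3, repeating an inequality when $k$ is even.

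*Assertion 6*

Let $D(n,k)$ be the greatest degree of the field of solvability of a system (1). For fixed odd $k$ we have $D(n,k)=\Theta(n^{k-1})$ as $n\to\infty$. For fixed even $k\geqslant4$, the order of $D(n,k)$ is at least $n^{k-2}$ and at most $n^{k-1}$.

**6.** To finish c) we construct the quartic inequality. Write $K=\mathbb Q(\alpha)$, $d\geqslant3$, and take $x^*=(\alpha,\ldots,\alpha^{d-1})$. Its $d$ conjugates are affinely independent, by the Vandermonde determinant.

Consider the barycentric coordinates with respect to these points. The coordinate $y_0$ belonging to $x^*$ is real, and the others form complex conjugate pairs. The real and imaginary parts of one member of each pair give real affine coordinates $y=(y_1,\ldots,y_{d-1})$ with origin $x^*$.

Let $\mathcal Q$ be the space of real polynomials of degree at most two that vanish at all the conjugates of $x^*$. It has a rational basis $q_1,q_2,\ldots$ A product of two different barycentric coordinates vanishes at all the conjugates. Hence $\mathcal Q$ contains $\|y\|^2$ and the products $y_0y_i$, $i\geqslant1$. The gradients of the $q_j$ at $x^*$ therefore span the whole space.

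It follows that $P=\sum q_j^2$ has a positive definite Hessian at $x^*$. Since $P$ has degree four, there are $a,b>0$ with

$$\nabla_y^2P\succeq(a-b\|y\|^2)I\quad\text{for all }y.$$

Choose a rational $q_0\in\mathcal Q$ whose coefficients are within $\delta\leqslant1$ of those of $\|y\|^2$. As $\nabla_y^2\|y\|^4\succeq4\|y\|^2I$, for $\varepsilon>0$ we have

$$\nabla_y^2(q_0^2+\varepsilon P)\succeq\big[(4-\varepsilon b-c\delta)\|y\|^2+\varepsilon a-c\delta\big]I,$$

where $c$ does not depend on $\varepsilon$ or $\delta$. Fix a rational $\varepsilon\in(0,1/b)$, and then take $\delta$ small. The rational quartic $f=q_0^2+\varepsilon P$ is strictly convex and non-negative, and it vanishes at $x^*$. So $x^*$ is the only solution of $f\leqslant0$, and c) is proved.

**7.** For d), fix $k\geqslant1$. Below, "poly" stands for a polynomial in $L$ that depends only on $k$.

*Lemma 3*

Let $S(t)$ be obtained from (1) by adding a parameter $t$ to the right-hand sides of some of the inequalities. If $t_0=\inf\{t\mid S(t)\text{ is consistent}\}$ is finite, it is a root of a non-zero integer polynomial whose degree and coefficient lengths are at most poly.

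*Proof.* Let $X(t,R)$ be given by the linear inequalities of $S(t)$ and by $|x_i|\leqslant R$. Write the quadratic inequalities of $S(t)$ as $f_j^t\leqslant0$. By the minimax theorem, $S(t)$ is consistent if and only if there is an $R$ such that, for every $\mu$ in the standard simplex of $\mathbb R^k$,

$$X(t,R)\ne\varnothing\quad\text{and}\quad\min_{x\in X(t,R)}\sum_j\mu_jf_j^t(x)\leqslant0. \tag{13}$$

For a given set of active constraints, the Kuhn–Tucker conditions for (13) form a linear system in $x$ and the multipliers. Its coefficients are affine in $(t,R,\mu)$, and its solution set contains no line. So (13) holds if and only if one of these systems has a vertex at which the objective is non-positive. By Cramer's rule, this is a Boolean combination of sign conditions on integer polynomials in $(t,R,\mu)$, with degrees and coefficient lengths at most poly.

We use the following form of quantifier elimination [13, Theorem 14.16]. Suppose a formula has a fixed number of variables, and its polynomials have degrees at most $\Delta$ and coefficient lengths at most $\tau$. Then it is equivalent to a quantifier-free formula with degrees $\Delta^{O(1)}$ and coefficient lengths $\tau\Delta^{O(1)}$, however many polynomials it contains.

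Eliminate $R$ and $\mu$. The number $t_0$ is a boundary point of the resulting set, and hence a root of one of the non-zero polynomials describing it. ∎

The elimination serves only for the estimate and is never carried out. It shows that $|t_0|\leqslant2^{\rm poly}$, that $t_0=0$ or $|t_0|\geqslant2^{-\rm poly}$, and that a rational $t_0$ has denominator at most $2^{\rm poly}$. The algorithm has four steps.

First we test consistency. Lemma 3, with the added inequalities $\pm x_i\leqslant t$, shows that a consistent system has a solution in a cube $|x_i|\leqslant2^{\rm poly}$. Let $\theta(x)$ be the greatest of the numbers $(A_i,x)-b_i$ and $f_j(x)$. By Lemma 3 again, the minimum of $\theta$ on the cube is either non-positive or at least $2^{-\rm poly}$. The ellipsoid method [14] finds this minimum to within $\varepsilon$, together with a rational point attaining it to that accuracy, in time polynomial in $L$ and $\log(1/\varepsilon)$. This separates the two cases.

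Second, for a consistent system we identify the tight inequalities. By Lemma 3, an inequality is not tight exactly when the system stays consistent after its right-hand side is lowered by a suitable $2^{-\rm poly}$. We then compute the space $V$ of (2) by linear algebra.

Third, we decide whether the point $x^*$ of section 1 is rational. It is the unique solution of the tight inequalities together with $x\perp V$. Adding $x_i\leqslant t$ to this system, we see that Lemma 3 applies to each coordinate $x_i^*$. Bisection with the consistency test approximates $x_i^*$ closely enough that at most one fraction with denominator within the bound is possible. Continued fractions find that fraction if it exists. We substitute the resulting vector in the system defining $x^*$. If a fraction is missing or the substitution fails, then $x^*$ is not rational, and by Assertion 1 the system (1) has no rational solution.

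Finally, suppose $x^*$ is rational. Parametrize $W=x^*+V$ over $\mathbb Q$. The tight inequalities hold on all of $W$, and the others hold strictly at $\bar x\in W$. By Lemma 3 they hold simultaneously with a margin $2^{-\rm poly}$ at some point of $W$, whose norm can be taken at most $2^{\rm poly}$. The ellipsoid method, applied to their greatest residual, gives a rational point of $W$ that satisfies them.

Each step uses polynomially many systems of polynomial length with at most $k$ quadratic inequalities, which proves d). For $k\leqslant2$, Assertion 4 shows that the third step never fails, so the algorithm returns a rational solution of every consistent system.

## REFERENCES

1. KOZLOV, M. K., TARASOV, S. P. and KHACHIYAN, L. G. The polynomial solvability of convex quadratic programming. *U.S.S.R. Comput. Maths. Math. Phys.*, **20,** 5, 223–228, 1980.

2. BIENSTOCK, D., DEL PIA, A. and HILDEBRAND, R. Complexity, exactness, and rationality in polynomial optimization. arXiv:2011.08347, 2020.

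3. SLOT, L., STEURER, D. and WIEDMER, M. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440, 2025.

4. HILLAR, C. J. Sums of squares over totally real fields are rational sums of squares. *Proc. Amer. Math. Soc.*, **137,** 921–930, 2009.

5. SCHEIDERER, C. Sums of squares of polynomials with rational coefficients. *J. Eur. Math. Soc.*, **18,** 1495–1513, 2016.

6. GRIGORIEV, D. and PASECHNIK, D. V. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity*, **14,** 20–52, 2005.

7. SAFEY EL DIN, M. and ZHI, L. Computing rational points in convex semialgebraic sets and sum of squares decompositions. *SIAM J. Optim.*, **20,** 2876–2889, 2010.

8. NIE, J. and RANESTAD, K. Algebraic degree of polynomial optimization. *SIAM J. Optim.*, **20,** 485–502, 2009.

9. HANSELKA, C. Characteristic polynomials of symmetric matrices over the univariate polynomial ring. *J. Algebra*, **487,** 340–356, 2017.

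10. MORGAN, A. and SOMMESE, A. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.*, **24,** 101–113, 1987.

11. BRUMER, A. Remarques sur les couples de formes quadratiques. *C. R. Acad. Sci. Paris, Sér. A*, **286,** 679–681, 1978.

12. SCHARLAU, W. *Quadratic and Hermitian forms*. Springer, Berlin, 1985.

13. BASU, S., POLLACK, R. and ROY, M.-F. *Algorithms in real algebraic geometry*, 2nd ed. Springer, Berlin, 2006.

14. GRÖTSCHEL, M., LOVÁSZ, L. and SCHRIJVER, A. *Geometric algorithms and combinatorial optimization*. Springer, Berlin, 1988.
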